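\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\xx{{\boldsymbol x}}
\def\bb{{\boldsymbol b}}
\def\ee{{\boldsymbol e}}
\def\gg{{\boldsymbol g}}
\def\uu{{\boldsymbol u}}
\def\vv{{\boldsymbol v}}
\def\zz{{\boldsymbol z}}
\def\eeta{{\boldsymbol \eta}}
\def\AA{{\boldsymbol A}}
\def\HH{{\boldsymbol H}}
\def\II{{\boldsymbol I}}
\def\MM{{\boldsymbol M}}
\def\WW{{\boldsymbol W}}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}\,}
\def\dif{\mathop{}\!\mathrm{d}}
\def\defas{\stackrel{\text{def}}{=}}
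\def\Prto{\xrightarrow[d\to\infty]{\Pr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Halting Time is Determined by the First Gradient:\\ A Short Proof of Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a large random least squares problem, a first-order method reaches a given accuracy after a number of steps that is constant with high probability. This is a theorem of Paquette, van Merri\"enboer, Paquette and Pedregosa. We give a short, self-contained proof of it in full generality. The norm of every gradient is a function of the spectral moments of the first gradient. That one vector is a linear image of independent variables, and its covariance is a quadratic polynomial in the Hessian. A single variance bound, in which the algorithm does not appear, then gives the theorem. The same argument covers ridge regression, inputs without fourth moments, and the conjugate gradient method.
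\end{abstract}

\section{Introduction}

The \emph{halting time} of an optimization method is the first iteration at which it meets its stopping criterion. When the input is random, so is the halting time. \citet{PMPP} showed that this randomness disappears on high-dimensional least squares problems: each gradient norm has a deterministic limit, and so does the halting time. The limits see the data matrix only through its limiting spectrum and aspect ratio, which makes them \emph{universal}.

Their proof follows the signal and the noise separately through $k$ steps of the algorithm, and then estimates the resulting expression. We show that all of the probability can be done once, before the algorithm takes a step, and with signal and noise treated as one vector.

\paragraph{Notation.} Boldface letters are vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum norm of a function on $\RR$. For a symmetric matrix $\HH$ with eigenvalues $\lambda_1,\dots,\lambda_d$, we put $\mu_{\HH}=\frac1d\sum_i\delta_{\lambda_i}$, so that $\frac1d\tr\phi(\HH)=\int\phi\dif\mu_{\HH}$. The extreme eigenvalues are $\lambda_{\HH}^-\le\lambda_{\HH}^+$, and $\lambda_{\HH}^\pm$ stands for the pair. The arrow $\Prto$ denotes convergence in probability.

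\subsection{Main results}

The objective function is
\begin{equation}\label{eq:LS}
f(\xx)\defas\frac1{2n}\|\AA\xx-\bb\|^2,\qquad \bb\defas\AA\widetilde\xx+\eeta,
\end{equation}
with data $\AA\in\RR^{n\times d}$, signal $\widetilde\xx\in\RR^d$, noise $\eeta\in\RR^n$ and Hessian $\HH\defas\frac1n\AA^T\AA$. As $d\to\infty$, the ratio $d/n$ tends to $r$ and $\mu_{\HH}$ tends to $\mu$. The starting point satisfies $\EE\|\xx_0-\widetilde\xx\|^2=R^2$, and each entry of the noise has variance $\widetilde R^2$. Section~\ref{sec:setting} states the assumptions precisely.

A gradient-based method is encoded by its \emph{residual polynomials} (Section~\ref{sec:poly}). Let $P_k$ be these polynomials when the method is tuned to the edges $\lambda^\pm$ of the support of $\mu$, and set
\begin{equation}\label{eq:xi}
\xi_k\defas\int P_k^2(\lambda)\,w(\lambda)\dif\mu(\lambda),\qquad\text{where}\quad w(\lambda)\defas R^2\lambda^2+r\widetilde R^2\lambda .
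\end{equation}

\begin{theorem}[Concentration of the gradient]\label{thm:gradient}
Let Assumptions~\ref{ass:vector} and~\ref{ass:matrix} hold. For every gradient-based method and every $k\ge0$,
\[
\|\nabla f(\xx_k)\|^2\Prto\xi_k .
\]
\end{theorem}

For $\varepsilon>0$, the halting time and its two deterministic counterparts are
\[
T_\varepsilon\defas\inf\{k\ge1:\|\nabla f(\xx_k)\|^2\le\varepsilon\},\quad
\tau_\varepsilon\defas\inf\{k\ge1:\xi_k\le\varepsilon\},\quad
\tau'_\varepsilon\defas\inf\{k\ge1:\xi_k<\varepsilon\}.
\]

\begin{theorem}[Halting time universality]\label{thm:halting}
Let Assumptions~\ref{ass:vector} and~\ref{ass:matrix} hold. Consider a gradient-based method that is convergent, or strongly convergent if $\lambda^->0$ (Definition~\ref{def:convergent}). Then $\tau'_\varepsilon<\infty$ and $\Pr(\tau_\varepsilon\le T_\varepsilon\le\tau'_\varepsilon)\to1$. In particular, if no $\xi_k$ equals $\varepsilon$, then
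\[
\lim_{d\to\infty}\Pr(T_\varepsilon=\tau_\varepsilon)=1 .
\]
\end{theorem}

These are Theorems~1.1 and~1.2 of \citet{PMPP}, together with the case $\xi_k=\varepsilon$ from their Theorem~4.1. We have made explicit two hypotheses that their proof uses: the noise is independent of $\xx_0-\widetilde\xx$, and the method in Theorem~\ref{thm:halting} converges. Neither can simply be dropped (Remarks~\ref{rmk:independence} and~\ref{rmk:convergence}). Their Theorem~1.3, on ridge regression, is proved in Section~\ref{sec:ridge}.

\subsection{Comparison between the two proofs}

The original proof passes through eleven intermediate results, and ours through four short ones (Table~\ref{tab:comparison}). Three parts of the original argument are no longer needed.

\paragraph{Separate treatment of signal and noise.} The error $\xx_k-\widetilde\xx$ is described by two families of polynomials. It leads to a sum of three quadratic or bilinear forms, whose variance is computed by matching five groups of terms. We follow the gradient instead, which needs one family of polynomials, and we stack signal and noise into one vector. This leaves a single quadratic form and no cross terms.

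\paragraph{Perturbation of matrix polynomials.} Step sizes depend on the random eigenvalues $\lambda_{\HH}^\pm$. The original proof replaces these by their limits using an operator norm estimate, and transfers that estimate to quadratic forms. Here the step sizes only multiply finitely many convergent scalars.

\paragraph{Removal of the conditioning.} The original variance bound is conditional on the data and contains three random traces, each of which must be controlled in turn. We use a compactly supported test function. The variance bound is then deterministic, and weak convergence of $\mu_{\HH}$ applies directly to the mean.

\begin{table}[t]
\centering
\caption{\textbf{Intermediate results in the two proofs.} The middle column uses the numbering of \citet{PMPP}. None of the results in that column is used here.}
\label{tab:comparison}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Original proof} & \textbf{This proof}\\
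\midrule
Formula for the gradient & Propositions 3.1, 4.1 & Proposition~\ref{prop:poly}\\
Perturbation of matrix polynomials & Proposition 4.2, Lemmas 4.1, 4.2 & not needed\\
Variance & Proposition 4.3 & Lemma~\ref{lem:variance}\\
Removal of the conditioning & Proposition 4.5 & not needed\\
Passage to the limiting spectrum & Proposition 4.4 & Proposition~\ref{prop:moments}\\
Finiteness of $\tau_\varepsilon$ & Lemmas 3.1, 3.2, 4.3 & Lemma~\ref{lem:decay}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.} The tools used below are known, and our contribution is the short route through them. Residual polynomials, and their integrals against the spectral measure of the first residual, are classical in numerical linear algebra \citep{HS,Fischer}. \citet{PS} used residual polynomials to compute expected errors on noiseless random quadratics. Lemma~\ref{lem:variance} is the simplest case of a standard bound on quadratic forms \citep[Lemma~B.26]{BS}, and we include its proof. The three-dimensional test problem in Lemma~\ref{lem:decay} and the passage from gradient norms to halting times are condensed from \citet{PMPP}.

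\citet{DT} proved that the iteration count of conjugate gradient is asymptotically deterministic on Wishart matrices. The works closest to ours in method are \citet{PT} and \citet{DiT}, from which we take the idea of reducing an algorithm to finitely many moments of a spectral measure. They control those moments for sample covariance matrices by the anisotropic local law of \citet{KY}, which also lets them handle deterministic right-hand sides and study fluctuations. That law is not available under Assumption~\ref{ass:matrix}, where nothing is known about the entries of $\AA$.

For a fixed matrix and a uniformly random unit vector, concentration of the spectral measure and of the Lanczos output was studied by \citet{CTU} and \citet{GK}, respectively. \citet{BD} prove that gradient span algorithms make deterministic progress on isotropic Gaussian random functions, and they too handle random step sizes by continuous mapping. These results require distributional assumptions that are absent from Theorems~\ref{thm:gradient} and~\ref{thm:halting}.

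\medskip
Section~\ref{sec:setting} gives the model. Section~\ref{sec:poly} contains the two deterministic facts we need about algorithms. Section~\ref{sec:halting} contains the probabilistic estimate, the proofs of the theorems, and the extensions.

\section{Problem setting}\label{sec:setting}

Fix a constant $\kappa\ge1$ that does not depend on $d$. Call a random vector \emph{standard} if its entries are independent, with mean $0$, variance $1$ and fourth moment at most $\kappa$.

\begin{assumption}[Initialization, signal, and noise]\label{ass:vector}
For constants $R,\widetilde R\ge0$,
\[
\xx_0-\widetilde\xx=\tfrac{R}{\sqrt d}\,\uu\qquad\text{and}\qquad\eeta=\widetilde R\,\vv,
\]
where the stacked vector $\zz=(\uu,\vv)\in\RR^{d+n}$ is standard and independent of $\AA$.
\end{assumption}

In \citet{PMPP}, the entries of $\xx_0-\widetilde\xx$ and of $\eeta$ have fourth moments at most $C/d^2$ and $\widetilde C$. This is the case $\kappa=\max\{C/R^4,\widetilde C/\widetilde R^4\}$. We do not need the entries to be identically distributed.

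\begin{assumption}[Data matrix]\label{ass:matrix}
We have $d/n\to r\in(0,\infty)$. There is a deterministic probability measure $\mu$ on $[0,\infty)$, whose support is compact with edges $\lambda^-\le\lambda^+$, such that:
\begin{enumerate}
\item $\int\phi\dif\mu_{\HH}\Prto\int\phi\dif\mu$ for every bounded continuous $\phi$;
\item $\lambda_{\HH}^+\Prto\lambda^+$;
\item if the method uses $\lambda_{\HH}^-$, then $\lambda_{\HH}^-\Prto\lambda^-$.
\end{enumerate}
\end{assumption}

When $0$ is an isolated point of the support, one may instead let $\lambda_{\HH}^-$ be the least nonzero eigenvalue and $\lambda^-$ the least nonzero point of the support. The proofs of Theorems~\ref{thm:gradient} and~\ref{thm:halting} are the same under this convention, because $w(0)=0$.

\begin{remark}[Independence of $\uu$ and $\vv$]\label{rmk:independence}
This hypothesis enters the original argument in the proof of its Proposition~4.3, and Theorem~\ref{thm:gradient} is false without it. Take $n=d$, $\AA=\sqrt d\,\II$ and $R=\widetilde R=1$, and let $\uu=\vv$ be a vector of independent random signs. Then every gradient is zero, whereas gradient descent with step size $1/2$ has $\xi_k=2\cdot4^{-k}$.
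\end{remark}

\section{From optimization to moments}\label{sec:poly}

This section involves no probability. We write
\[
\gg\defas\nabla f(\xx_0)\qquad\text{and}\qquad m_j\defas\gg^T\HH^j\gg\quad(j\ge0)
\]
for the first gradient and its \emph{spectral moments}. They do not depend on the algorithm.

\begin{definition}[Gradient-based method]\label{def:method}
A method is \emph{gradient-based} if its iterates obey
\begin{equation}\label{eq:method}
\xx_{k+1}=\xx_0+\sum_{i=0}^kc_{ki}(\lambda_{\HH}^\pm)\,\nabla f(\xx_i),
\end{equation}
where the $c_{ki}$ are fixed measurable functions, continuous at $\lambda^\pm$. Its \emph{residual polynomials} with parameter $\theta\in\RR^2$ are given by
\begin{equation}\label{eq:P}
P_0(\lambda;\theta)=1,\qquad P_{k+1}(\lambda;\theta)=1+\lambda\sum_{i=0}^kc_{ki}(\theta)\,P_i(\lambda;\theta).
\end{equation}
We abbreviate $P_k(\lambda)\defas P_k(\lambda;\lambda^\pm)$.
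\end{definition}

These are the polynomials $P_k$ of \citet{PMPP}, with their second family $Q_k=(1-P_k)/\lambda$ eliminated from the recursion. Let $a_{kj}(\theta)$ be the coefficient of $\lambda^j$ in $P_k^2(\lambda;\theta)$. It is a polynomial in finitely many of the coefficients of the method, so it is continuous at $\theta=\lambda^\pm$.

\begin{proposition}[Gradients and moments]\label{prop:poly}
A gradient-based method satisfies $\nabla f(\xx_k)=P_k(\HH;\lambda_{\HH}^\pm)\,\gg$. Consequently,
\begin{equation}\label{eq:expansion}
\|\nabla f(\xx_k)\|^2=\sum_{j=0}^{2k}a_{kj}(\lambda_{\HH}^\pm)\,m_j .
\end{equation}
\end{proposition}

\begin{proof}
Since $\nabla f(\xx)=\gg+\HH(\xx-\xx_0)$, the update \eqref{eq:method} gives $\nabla f(\xx_{k+1})=\gg+\HH\sum_{i\le k}c_{ki}(\lambda_{\HH}^\pm)\nabla f(\xx_i)$. This matches \eqref{eq:P}, so the first claim follows by induction. Expanding $\gg^TP_k^2(\HH;\lambda_{\HH}^\pm)\,\gg$ gives the second.
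\end{proof}

The rest of this section is needed only to show that the limiting halting time is finite.

\begin{definition}[Convergent method]\label{def:convergent}
A gradient-based method is \emph{convergent} if, for all $\AA$, $\bb$ and $\xx_0$, we have $\nabla f(\xx_k)\to\boldsymbol0$ and
\begin{equation}\label{eq:stable}
f(\xx_k)-f(\xx^\star)\le K\big(f(\xx_0)-f(\xx^\star)+\|\xx_0-\xx^\star\|^2\big)\qquad\text{for all }k.
\end{equation}
Here $\xx^\star$ is the minimizer nearest to $\xx_0$, and $K$ depends only on $\lambda_{\HH}^\pm$. The method is \emph{strongly convergent} if this holds whenever $\HH\succ0$.
\end{definition}

\citet{PMPP} also require a bound like \eqref{eq:stable} on the gradients. We do not use it.

\begin{lemma}[Decay of residual polynomials]\label{lem:decay}
Let $0\le\lambda^-\le\lambda^+$ be any two numbers. Suppose that the method is convergent, or that it is strongly convergent and $\lambda^->0$. Then the functions $\lambda P_k^2(\lambda;\lambda^\pm)$ are uniformly bounded on $[\lambda^-,\lambda^+]$ and tend to $0$ pointwise there.
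\end{lemma}

\begin{proof}
They vanish at $0$, so fix a positive $\lambda\in[\lambda^-,\lambda^+]$. Run the method on the problem with $n=d=3$, $\HH=\diag(\lambda^-,\lambda,\lambda^+)$, $\AA=(3\HH)^{1/2}$, $\bb=\boldsymbol0$ and $\xx_0=\ee_2=(0,1,0)^T$. Then $\xx^\star=\boldsymbol0$, and comparing \eqref{eq:method} with \eqref{eq:P} shows that $\xx_k=P_k(\lambda)\ee_2$. The gradients $\lambda P_k(\lambda)\ee_2$ tend to zero, so $P_k(\lambda)\to0$. The bound \eqref{eq:stable} reads $\lambda P_k^2(\lambda)\le K(\lambda+2)$, with $K$ independent of $k$ and $\lambda$.
\end{proof}

\section{Halting time is asymptotically constant}\label{sec:halting}

By \eqref{eq:expansion}, it remains to find the limit of each $m_j$.

\subsection{Concentration of the gradient}

\begin{lemma}[Variance of a quadratic form]\label{lem:variance}
If $\zz$ is standard and $\MM$ is a deterministic symmetric matrix, then $\EE(\zz^T\MM\zz-\tr\MM)^2\le2\kappa\tr(\MM^2)$.
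\end{lemma}

\begin{proof}
The terms on the right of
\begin{equation}\label{eq:split}
\zz^T\MM\zz-\tr\MM=\sum_iM_{ii}(z_i^2-1)+2\sum_{i<j}M_{ij}z_iz_j
\end{equation}
are orthogonal in $L^2$. Indeed, the diagonal terms are independent and centered, and the product of any other two distinct terms contains some $z_\ell$ to exactly the first power. The second moment is therefore at most $(\kappa-1)\sum_iM_{ii}^2+2\sum_{i\ne j}M_{ij}^2\le2\kappa\tr(\MM^2)$.
\end{proof}

\begin{proposition}[Moments of the first gradient]\label{prop:moments}
Under Assumptions~\ref{ass:vector} and~\ref{ass:matrix}, $m_j\Prto\int\lambda^jw\dif\mu$ for every $j\ge0$.
\end{proposition}

\begin{proof}
The first gradient is $\gg=\HH(\xx_0-\widetilde\xx)-\frac1n\AA^T\eeta=\WW\zz$, where
\begin{equation}\label{eq:W}
\WW\defas\Big[\,\tfrac R{\sqrt d}\HH\,,\ -\tfrac{\widetilde R}n\AA^T\Big]\qquad\text{satisfies}\qquad
\WW\WW^T=\tfrac1d\,w_d(\HH),\quad w_d(\lambda)\defas R^2\lambda^2+\tfrac dn\widetilde R^2\lambda .
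\end{equation}
Choose a continuous, compactly supported function $\phi$ that equals $\lambda^j$ on $[0,\lambda^++1]$. Then $\phi w_d\to\phi w$ uniformly. We have $\gg^T\phi(\HH)\gg=\zz^T\MM\zz$ with $\MM\defas\WW^T\phi(\HH)\WW$, and cyclicity of the trace gives
\[
\tr\MM=\int\phi w_d\dif\mu_{\HH},\qquad
\tr(\MM^2)=\frac1d\int(\phi w_d)^2\dif\mu_{\HH}\le\frac{\|\phi w_d\|_\infty^2}{d}.
\]
The matrix $\MM$ is a function of $\AA$, so it is independent of $\zz$. By Lemma~\ref{lem:variance} and Fubini's theorem,
\begin{equation}\label{eq:L2}
\EE\Big(\gg^T\phi(\HH)\gg-\int\phi w_d\dif\mu_{\HH}\Big)^2\le\frac{2\kappa\|\phi w_d\|_\infty^2}{d}\longrightarrow0 .
\end{equation}
The integral in \eqref{eq:L2} is within $\|\phi w_d-\phi w\|_\infty$ of $\int\phi w\dif\mu_{\HH}$. Part~1 of Assumption~\ref{ass:matrix} therefore yields
\[
\gg^T\phi(\HH)\gg\Prto\int\phi w\dif\mu=\int\lambda^jw\dif\mu .
\]
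The left side equals $m_j$ whenever $\lambda_{\HH}^+\le\lambda^++1$, and by part~2 this event has probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
In the finite sum \eqref{eq:expansion}, each factor converges in probability to a constant: $m_j$ by Proposition~\ref{prop:moments}, and $a_{kj}(\lambda_{\HH}^\pm)$ by continuity and parts~2 and~3 of Assumption~\ref{ass:matrix}. Hence
\[
\|\nabla f(\xx_k)\|^2\Prto\sum_{j=0}^{2k}a_{kj}(\lambda^\pm)\int\lambda^jw\dif\mu=\int P_k^2\,w\dif\mu=\xi_k .\qedhere
\]
\end{proof}

\subsection{Convergence of the halting time}

\begin{proof}[Proof of Theorem~\ref{thm:halting}]
The integrand of $\xi_k$ is $(R^2\lambda+r\widetilde R^2)\cdot\lambda P_k^2(\lambda)$, so $\xi_k\to0$ by Lemma~\ref{lem:decay} and bounded convergence. Thus $\tau_\varepsilon\le\tau'_\varepsilon<\infty$. By definition, $\xi_k>\varepsilon$ for $1\le k<\tau_\varepsilon$, and $\xi_k<\varepsilon$ for $k=\tau'_\varepsilon$. These are finitely many strict inequalities. By Theorem~\ref{thm:gradient}, with probability tending to one they all remain true when $\xi_k$ is replaced by $\|\nabla f(\xx_k)\|^2$. On that event, $\tau_\varepsilon\le T_\varepsilon\le\tau'_\varepsilon$. If no $\xi_k$ equals $\varepsilon$, then $\tau_\varepsilon=\tau'_\varepsilon$.
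\end{proof}

\begin{remark}[Role of convergence]\label{rmk:convergence}
The conclusion holds for any gradient-based method with $\tau'_\varepsilon<\infty$, but it can fail otherwise. Take $n=d\ge2$, $\AA=\sqrt{d+1}\,\II$ and $R=\widetilde R=\varepsilon=1$, and run gradient descent with step size $|\lambda_{\HH}^+-1|=1/d$. The limiting step size is $0$, so $\xi_k=2$ for all $k$ and $\tau_\varepsilon=\infty$. Yet each step multiplies the gradient by $1-(d+1)/d^2\in(0,1)$, so $T_\varepsilon$ is always finite.
\end{remark}

\subsection{Extension to ridge regression}\label{sec:ridge}

Fix $\gamma>0$ and let $f_\gamma(\xx)\defas f(\xx)+\frac\gamma2\|\xx\|^2$. The Hessian is now $\HH+\gamma\II$, and the method is tuned to its extreme eigenvalues $\lambda_{\HH}^\pm+\gamma$. In this subsection, $0$ is not excluded in the definition of $\lambda_{\HH}^-$ and $\lambda^-$.

\begin{theorem}[Ridge regression]
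Let Assumption~\ref{ass:matrix} hold. Suppose that $\xx_0=\dot R\,\uu/\sqrt d$, $\widetilde\xx=\widehat R\,\uu'/\sqrt d$ and $\eeta=\widetilde R\,\vv$, where $\zz=(\uu,\uu',\vv)$ is standard and independent of $\AA$. Then Theorems~\ref{thm:gradient} and~\ref{thm:halting} hold for $f_\gamma$, with
\[
\xi_k=\int P_k^2(\lambda+\gamma;\lambda^\pm+\gamma)\,w(\lambda)\dif\mu(\lambda),\qquad
w(\lambda)=\dot R^2(\lambda+\gamma)^2+\widehat R^2\lambda^2+r\widetilde R^2\lambda .
\]
Strong convergence suffices in Theorem~\ref{thm:halting} even if $\lambda^-=0$.
\end{theorem}

\begin{proof}
Now $\gg=\nabla f_\gamma(\xx_0)=\WW\zz$ with $\WW=\big[\frac{\dot R}{\sqrt d}(\HH+\gamma\II),\,-\frac{\widehat R}{\sqrt d}\HH,\,-\frac{\widetilde R}n\AA^T\big]$. Again $\WW\WW^T=\frac1dw_d(\HH)$, where $w_d$ is the new $w$ with $d/n$ in place of $r$. The proof of Proposition~\ref{prop:moments} after \eqref{eq:W} thus applies word for word. Proposition~\ref{prop:poly}, applied with the Hessian $\HH+\gamma\II$, gives $\|\nabla f_\gamma(\xx_k)\|^2=\gg^TP_k^2(\HH+\gamma\II;\lambda_{\HH}^\pm+\gamma)\,\gg$. Expanding in powers of $\HH$ shows that this tends to $\xi_k$ in probability. Finally, the interval $[\lambda^-+\gamma,\lambda^++\gamma]$ is bounded away from $0$, so Lemma~\ref{lem:decay} on this interval gives $\xi_k\to0$. The proof of Theorem~\ref{thm:halting} then concludes as before.
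\end{proof}

\subsection{Extension to heavier tails and adaptive steps}

The inputs and the algorithm were handled separately, so each can be generalized without touching the other.

\paragraph{Inputs without fourth moments.} All three theorems remain true if the fourth moment bound is weakened to uniform integrability of the $z_i^2$, that is,
\[
\delta(t)\defas\sup_{d,i}\EE\big[z_i^2\,1_{\{|z_i|>t\}}\big]\to0\qquad\text{as }t\to\infty .
\]
This admits any fixed entry distributions with mean $0$ and variance $1$. To prove it, split each $z_i^2$ in \eqref{eq:split} according to whether $|z_i|\le t$, and center both parts. The first part has variance at most $t^2$, and the second has $L^1$ norm at most $2\delta(t)$. If $\zz$ has length $N$, then $\sum_i|M_{ii}|\le\sqrt{N\tr(\MM^2)}$, and so
\[
\EE|\zz^T\MM\zz-\tr\MM|\le\big(t+\sqrt2+2\delta(t)\sqrt N\,\big)\sqrt{\tr(\MM^2)} .
\]
In Proposition~\ref{prop:moments} we have $N=O(d)$ and $\tr(\MM^2)=O(1/d)$, uniformly in $\AA$. Letting $d\to\infty$ and then $t\to\infty$ shows that the difference in \eqref{eq:L2} tends to $0$ in $L^1$, which is enough.

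\paragraph{Conjugate gradient.} This method falls outside Definition~\ref{def:method}, since its coefficients depend on the iterates. Let Assumptions~\ref{ass:vector} and~\ref{ass:matrix} hold, with $R+\widetilde R>0$ and $\mu$ of infinite support. We claim that the conclusions of Theorems~\ref{thm:gradient} and~\ref{thm:halting} hold for suitable deterministic polynomials $P_k$.

The $k$-th iterate minimizes $f$ over the points $\xx_0+\sum_{j<k}s_j\HH^j\gg$. Hence
\[
\nabla f(\xx_k)=\Big(\II+\sum_{j<k}s_j\HH^{j+1}\Big)\gg,\qquad\text{where}\quad\sum_{j<k}m_{i+j+1}s_j=-m_i\quad(0\le i<k).
\]
By Proposition~\ref{prop:moments}, the entries of this linear system converge in probability. The limiting matrix is positive definite, because $\int\lambda p^2w\dif\mu>0$ for every nonzero polynomial $p$. So the $s_j$ converge in probability to constants $\bar s_j$, and the proof of Theorem~\ref{thm:gradient} applies with $P_k(\lambda)=1+\sum_{j<k}\bar s_j\lambda^{j+1}$.

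Each iteration lowers $f$ at least as much as a gradient step of size $1/\lambda_{\HH}^+$, that is, by at least $\|\nabla f(\xx_k)\|^2/(2\lambda_{\HH}^+)$. Thus $\sum_k\|\nabla f(\xx_k)\|^2\le2\lambda_{\HH}^+f(\xx_0)$. The right side is bounded in probability, since $\EE[f(\xx_0)\mid\AA]\le\frac12(R^2\lambda_{\HH}^++\widetilde R^2)$. Passing to the limit in each partial sum gives $\sum_k\xi_k<\infty$. Therefore $\xi_k\to0$, and the proof of Theorem~\ref{thm:halting} applies as well.

\begin{thebibliography}{12}

\bibitem[Bai and Silverstein(2010)]{BS}
Z.~Bai and J.~W. Silverstein.
\newblock \emph{Spectral Analysis of Large Dimensional Random Matrices}.
\newblock Springer, second edition, 2010.

\bibitem[Benning and D\"oring(2026)]{BD}
F.~Benning and L.~D\"oring.
\newblock Gradient span algorithms make predictable progress in high dimension.
\newblock \emph{Journal of Machine Learning Research}, 27, 2026. arXiv:2410.09973.

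\bibitem[Chen et~al.(2021)]{CTU}
T.~Chen, T.~Trogdon, and S.~Ubaru.
\newblock Analysis of stochastic Lanczos quadrature for spectrum approximation.
\newblock arXiv:2105.06595, 2021.

\bibitem[Deift and Trogdon(2019)]{DT}
P.~Deift and T.~Trogdon.
\newblock The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic.
\newblock arXiv:1901.09007, 2019.

\bibitem[Ding and Trogdon(2021)]{DiT}
X.~Ding and T.~Trogdon.
\newblock The conjugate gradient algorithm on a general class of spiked covariance matrices.
\newblock arXiv:2106.13902, 2021.

\bibitem[Fischer(1996)]{Fischer}
B.~Fischer.
\newblock \emph{Polynomial Based Iteration Methods for Symmetric Linear Systems}.
\newblock Wiley--Teubner, 1996.

\bibitem[Garza-Vargas and Kulkarni(2019)]{GK}
J.~Garza-Vargas and A.~Kulkarni.
\newblock The Lanczos algorithm under few iterations: concentration and location of the output.
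\newblock arXiv:1904.06012, 2019.

\bibitem[Hestenes and Stiefel(1952)]{HS}
M.~R. Hestenes and E.~Stiefel.
\newblock Methods of conjugate gradients for solving linear systems.
\newblock \emph{Journal of Research of the National Bureau of Standards}, 49:409--436, 1952.

\bibitem[Knowles and Yin(2017)]{KY}
A.~Knowles and J.~Yin.
\newblock Anisotropic local laws for random matrices.
\newblock \emph{Probability Theory and Related Fields}, 169:257--352, 2017.

\bibitem[Paquette et~al.(2020)]{PMPP}
C.~Paquette, B.~van Merri\"enboer, E.~Paquette, and F.~Pedregosa.
\newblock Halting time is predictable for large models: a universality property and average-case analysis.
\newblock arXiv:2006.04299, 2020. Published in \emph{Foundations of Computational Mathematics}.

\bibitem[Paquette and Trogdon(2020)]{PT}
E.~Paquette and T.~Trogdon.
\newblock Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices.
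\newblock arXiv:2007.00640, 2020.

\bibitem[Pedregosa and Scieur(2020)]{PS}
F.~Pedregosa and D.~Scieur.
\newblock Average-case acceleration through spectral density estimation.
\newblock In \emph{Proceedings of the 37th International Conference on Machine Learning}, 2020. arXiv:2002.04756.

\end{thebibliography}

\end{document}
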